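# Adversarial Reinforcement Learning with Switching Costs: Closing the Horizon Gap and Going Below $T^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial reinforcement learning (RL) with switching costs, a learner faces arbitrary losses and pays $\beta$ for every change of policy. For $T$ episodes, $S$ states, $A$ actions and $H$ layers, the best known regret under an unknown transition function is $\tilde O(\beta^{1/3}H^{2/3}(SA)^{1/3}T^{2/3})$, due to Shi, Liang and Shroff. It exceeds their lower bound by $H^{1/3}$ and by logarithmic factors. We prove that, once $T$ exceeds a polynomial in the other parameters, the regret can be reduced to

$$O\left((\beta HSA)^{1/3}\,T^{2/3}\,\min\left\{\frac{\ln(SA)}{\ln T},\frac{H^3}{\ln^2T}\right\}^{1/3}\right),$$

with no hidden logarithm. This closes the $H^{1/3}$ gap. It also shows that the exact dependency on $T$ is $(T/\ln T)^{2/3}$, a rate recently found by Gan for bandits. One might then expect the minimax regret to be $(\beta HSA)^{1/3}(T/\ln T)^{2/3}$. We disprove this by a lower bound that is larger by a factor $H^{1/3}$ and holds even for known deterministic transitions.

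## 1 Introduction

Reinforcement learning models sequential decisions by a Markov decision process (MDP). In many applications, deploying a new policy is expensive, and the losses change in ways that no fixed distribution describes. These two features are captured by **switching costs** and by **adversarial RL**.

Shi, Liang and Shroff [1] were the first to study both features together. They gave a lower bound $\tilde\Omega((\beta HSA)^{1/3}T^{2/3})$ and matched it up to logarithms for a known transition function. For an unknown transition function, their guarantee has an extra factor $H^{1/3}$. Their algorithms group episodes into super-episodes and hold one policy throughout each.

For bandits, Gan [2] has since shown that holding one action per block is suboptimal. With $A$ arms and unit switching costs, the minimax regret is $\Theta(\min\{T,A^{1/3}T^{2/3}/\ln^{2/3}(2+T/A)\})$. His algorithm compares two arms on either side of a randomly timed switch, which filters out the loss that the arms share.

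In an MDP, the losses shared by all policies form a space of large dimension, because loss can be moved along trajectories without changing the value of any policy. This space also depends on the unknown transitions. Our first aim is to improve on fixed super-episodes despite this difficulty, while keeping the optimal dependency on $H$, $S$ and $A$. Our second aim is to determine whether the difficulty has a real price.

### 1.1 Our Contributions

**First**, we prove a lower bound of order $(\beta\min\{S^2,H^2SA\})^{1/3}(T/\ln T)^{2/3}$ for a wide range of sizes and sufficiently large $T$ (Theorem 1). Thus the factor $(HSA)^{1/3}$ of [1] and the rate of [2] cannot be attained together. The instance is driven by a multiscale walk on a sphere.

**Second**, we close the $H^{1/3}$ gap for unknown transitions. A simple algorithm has regret $O((\beta HSA)^{1/3}T^{2/3})$ plus explicit lower-order terms, for every $T$ (Theorem 2).

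**Third**, as our main result, we prove the bound displayed in the abstract (Theorem 3). To our knowledge, it is the first $o(T^{2/3})$ regret for adversarial MDPs with switching costs, even for known transitions. Its dependency on $T$ is optimal (Corollary 1).

## 2 Related Work

**Switching costs:** Blocking gives $O(T^{2/3})$ regret for bandits [3], and the multiscale random walk of [4] gives a nearly matching lower bound. Combinatorial actions and feedback graphs are treated in [5, 6]. Besides [1], the closest work is [2]. Three ideas used below are Gan's: weighting observations by their distance from a random switch, bounding that filter by Fourier analysis, and using loss-triggered detours to gain a negative covariance term.

**Static MDPs:** With a fixed loss distribution, $\tilde O(\sqrt T)$ regret needs only logarithmically or doubly logarithmically many switches [7, 8].

**Adversarial MDPs:** We use mirror descent over occupancy measures [9], with transition confidence sets [10] and upper occupancy bounds [11]. Without switching costs, the optimal regret $\tilde O(H\sqrt{SAT})$ for unknown transitions was obtained recently [12]; see also [13, 14]. These guarantees do not account for switches.

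**Other tools:** The square-root regularizer comes from [15, 16], and shifting losses to advantages in its analysis comes from [17]. Our burst estimator combines a doubly robust correction [18] with the random-scale averaging of [19]. Our lower bound adds the costs of two opposite rotations, a device from Pfister's proof of the Mermin–Wagner theorem [20].

## 3 Problem Formulation

We use the model of [1]. The $S$ states are divided into disjoint layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H=\{s_H\}$, and there are $A\ge2$ actions. The transition function $P$ leads from each layer to the next. Let $\mathcal E$ be the set of pairs $e=(s,a)$ with $s\ne s_H$.

**Adversarial losses:** The losses $l_1,\dots,l_T\in[0,1]^{\mathcal E}$ are arbitrary and fixed before play. In episode $t$, the learner chooses a deterministic policy $\pi_t$, possibly at random. It observes its trajectory and the losses on that trajectory.

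**Occupancy measures:** For a stochastic policy $\mu$, let $q^{\mu,P'}(e)$ be the probability of visiting $e$ under transitions $P'$. We write $q^\mu=q^{\mu,P}$ and $q^\mu(s)=\sum_aq^\mu(s,a)$. The notation $\pi\sim\mu$ means that the actions $\pi(s)\sim\mu(\cdot|s)$ are drawn independently across states. Since the layers are disjoint, $\mathbb E_{\pi\sim\mu}q^\pi=q^\mu$. Every occupancy measure $q$ has total mass $H$, so $\sum_e\sqrt{q(e)}\le\sqrt{HSA}$.

**Switching costs:** Let $q^*$ be the occupancy measure of the best fixed policy. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\langle q^{\pi_t}-q^*,l_t\rangle+\beta\,\mathbb E\sum_{t=1}^{T-1}\mathbf 1\{\pi_{t+1}\ne\pi_t\}.\tag{1}$$

**Neutral vectors:** For $f\in[0,1]^{\mathcal E}$, let $V^\mu_f$ and $Q^\mu_f$ be the value functions under $P$. Let $\alpha_f=Q^\mu_f-V^\mu_f$ be the advantage, where $\mu$ will be clear from the context. The performance difference identity [21] states that

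$$\langle q^{\mu'},\alpha_f\rangle=\langle q^{\mu'}-q^\mu,f\rangle\quad\text{for every policy }\mu'.\tag{2}$$

We call $\nu$ *neutral* if $\langle q^{\mu'},\nu\rangle$ does not depend on $\mu'$. By (2), $f-\alpha_f$ is neutral. Both $\alpha_f$ and $f-\alpha_f=V_f^\mu-PV_f^\mu$ have entries in $[-H,H]$.

Operations on vectors are coordinatewise. The symbols $c$, $C$ and $O(\cdot)$ involve only absolute constants. Theorems 1 and 3 assume

$$T\ge\big(SA(\beta+\beta^{-1})\big)^{c_0},\tag{3}$$

where $c_0$ is a large absolute constant that we have not optimized.

## 4 A Lower Bound

We first show that the bandit rate comes with a larger dependency on $H$ in MDPs. The proof is in Appendix A.

**Theorem 1.** *Let $H\ge8$ and $4H\le S\le HA^{\lfloor H/4\rfloor}$. Assume (3) and $\ln T\ge S^4$. There is a deterministic transition function such that every algorithm, even one that knows it, has*

$$R(T)\ge c\,\big(\beta\min\{S^2,H^2SA\}\big)^{1/3}\left(\frac T{\ln T}\right)^{2/3}$$

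*for some loss sequence.*

For example, take $A=2$, $S=2H^2$ and $H\ge24$. The bound then exceeds $(\beta HSA)^{1/3}(T/\ln T)^{2/3}$ by a factor of order $H^{1/3}$. Hence the latter rate is unattainable, even up to powers of $\ln(SA)$.

In our instance, any two routes from $s_0$ to $s_H$ are disjoint over $\Omega(H)$ layers. A comparison across one switch therefore accumulates noise from $\Omega(H)$ losses. There are nevertheless $\Omega(SA)$ routes when $S\ge H^2A$.

*Remark.* For these sizes and under (3), the benchmark $\tilde\Omega((\beta HSA)^{1/3}T^{2/3})$ of [1] also follows directly from [4]. Let $W=\lfloor S/(2H)\rfloor$ and $d=1+\lceil\log_AW\rceil$. Place $b=\lfloor H/d\rfloor$ trees of depth $d$ in series, each ending in $WA$ edges that carry an independent bandit instance. A policy switch pays at least $\beta/b$ for each tree whose arm changes. By [4], each tree contributes $\tilde\Omega((\beta WA/b)^{1/3}T^{2/3})$, and these contributions add.

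## 5 The Case when Each Super-Episode Uses One Policy

From now on, $P$ is unknown. Both of our algorithms use $U=\lfloor T/\tau\rfloor$ super-episodes of $\tau$ episodes. They do not switch in the remaining episodes, which cost at most $H\tau$.

**Estimating the transitions:** Let $N_u(e)$ be the number of visits to $e$ before super-episode $u$. Let $\bar P_u(\cdot|e)$ be the empirical transition distribution, taken uniform if $N_u(e)=0$. Define

$$\iota=2S+2\ln(SAT^4),\qquad\epsilon_u(e)=\min\big\{2,\sqrt{\iota/N_u(e)}\big\}.$$

Let $\mathcal P_u$ contain the layered transition functions $P'$ with $\|P'(\cdot|e)-\bar P_u(\cdot|e)\|_1\le\epsilon_u(e)$ for all $e$. Let $\mathcal Q_u$ be the set of all $q^{\mu,P'}$ with $\mu$ arbitrary and $P'\in\mathcal P_u$. This set is a convex polytope [10], and it contains a strictly positive vector because $\epsilon_u>0$.

**Updating the occupancy measure:** Let $\Psi(x)=-2\sum_e\sqrt{x(e)}$, with Bregman divergence

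$$D_\Psi(y,x)=\sum_e\frac{(\sqrt{y(e)}-\sqrt{x(e)})^2}{\sqrt{x(e)}}.$$

Given loss estimates $g_u$, set

$$x_1=\arg\min_{x\in\mathcal Q_1}\Psi(x),\qquad x_{u+1}=\arg\min_{x\in\mathcal Q_{u+1}}\{\eta\langle x,g_u\rangle+D_\Psi(x,x_u)\}.\tag{4}$$

The iterates are strictly positive, since $\Psi$ has infinite slope at zero. Let $\mu_u(a|s)\propto x_u(s,a)$, and let $q_u=q^{\mu_u}$ be its true occupancy measure.

> **Algorithm 1.** Set $\tau=\lceil(\beta^2T/(HSA))^{1/3}\rceil$ and $\eta=\sqrt{\tau/T}$. In super-episode $u$:
>
> *Step 1:* Draw $\pi\sim\mu_u$ and play it throughout.
>
> *Step 2:* Let $\hat y(e)$ be the average of $l_t(e)\mathbf 1\{e\text{ is visited in episode }t\}$ over the super-episode. Set $g_u(e)=\hat y(e)/\max_{P'\in\mathcal P_u}q^{\mu_u,P'}(e)$.
>
> *Step 3:* Update by (4).

This is the algorithm SEEDS-UT of [1] with a different regularizer, confidence set and tuning, and without implicit exploration.

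**Theorem 2.** *For every $T\geq1$ and $\beta>0$, Algorithm 1 satisfies*

$$R(T)\le C\Big((\beta HSA)^{1/3}T^{2/3}+S^2\sqrt{HAT\ln(SAT)}+S^2A\tau\Big).$$

The proof is in Appendix B. The leading term matches the lower bound of [1] up to that bound's logarithmic factors. The analysis in [1] also has a $\sqrt T$ term, with a smaller coefficient than ours.

## 6 The Case when the Policy Switches Inside a Super-Episode

We now divide a super-episode into $n$ *slots* of $m$ episodes, so that $\tau=mn$. Let $\Lambda$ denote any quantity bounded by $(SA(\beta+\beta^{-1})\ln T)^C$. Its value may change from line to line. By (3), each of the finitely many such quantities below is at most $T^{1/100}$.

Fix a super-episode, condition on the past, and drop the index $u$. Let $f_i$ be the average loss vector of slot $i$, and let $\bar f=\frac1n\sum_if_i$. Define

$$G=\frac1n\sum_{i=1}^n\operatorname{Var}_{\pi\sim\mu}\langle q^\pi,f_i\rangle,\qquad\delta=2H\langle x,\epsilon\rangle+T^{-1/2},\qquad w=x+\delta.$$

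The quantity $G\le H^2$ measures how much the sampled policies differ in value within a slot. The learner can compute $\delta$, which bounds $\|x-q\|_1$ with high probability.

**Detours:** Draw independent policies $\pi,\pi'\sim\mu$ and a uniform episode $t$ of the super-episode, and play $\pi$. After episode $t$, switch to $\pi'$ with probability equal to that episode's total loss divided by $H$. Return to $\pi$ at the end of the slot. This is a single-scale version of Gan's detour.

**Lemma 1.** *A detour super-episode has expected loss at most $\tau\langle q,\bar f\rangle+H-mG/(2H)$.*

Since $m$ will be a power of $T$, even rare detours pay for an error of size $\Lambda G^{1/4}$ in every super-episode. It therefore suffices to estimate losses up to a neutral vector and an error of this size.

**Definition.** A *$(K,v)$-probe* plays one super-episode with at most $K$ switches, counting the one at its start. The policy of each episode has the law $\pi\sim\mu$. The probe outputs $Y\in\mathbb R^{\mathcal E}$ with $\|Y\|_\infty\le2H^2$. Whenever $\|x-q\|_1\le\delta$, there must be a random neutral vector $\nu$ with $\|\nu\|_\infty\le H$ such that $Z=Y-q\nu$ satisfies

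$$\|\mathbb EZ-q\alpha_{\bar f}\|_\infty\le\delta,\qquad\sum_e\frac{\mathbb EZ(e)^2}{\sqrt{w(e)}}\le Cv\sqrt{HSA}+\Lambda(G^{1/4}+\delta).\tag{5}$$

The learner does not need to know $\nu$. We will show that a probe gives regret $O((\beta KvHSA)^{1/3}T^{2/3})$, so the goal is to make $Kv$ small.

**The pair probe:** Let $n=2p+1$ be the largest odd integer at most $T^{1/6}$, and index the slots modulo $n$. Draw a layer $h\in\{0,\dots,H-1\}$ and a slot $\theta$ uniformly and independently. Draw $\pi^+\sim\mu$, and obtain $\pi^-$ by redrawing its actions in layer $h$. Play $\pi^+$ in slots $\theta+1,\dots,\theta+p$ and $\pi^-$ in the others.

Let $\Xi_i(s)$ be the average over slot $i$ of the loss incurred from $s$ onward, counted as zero in episodes that miss $s$. With $\lambda=\sum_{j=1}^p1/j$, output

$$Y(s,a)=\frac H\lambda\,\mathbf 1\{s\in\mathcal S_h,\ \pi^+(s)=a\}\sum_{j=1}^p\frac{\Xi_{\theta+j}(s)-\Xi_{\theta-j}(s)}j.\tag{6}$$

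The two policies reach layer $h$ with exactly the same distribution. The filter therefore suppresses their common value without any knowledge of $P$.

**Lemma 2.** *The pair probe is a $(3,\,H^3/\ln^2T)$-probe.*

**The burst probe:** To avoid the factor $H^3$, we estimate all layers at once from a burst of switches. Set

$$k=SA\lceil\ln T\rceil^2,\qquad J=\left\lfloor\frac{\ln T}{6\ln(2k)}\right\rfloor,\qquad n=(2k)^J.$$

Draw $j$ uniformly from $\{1,\dots,J\}$. Cut the super-episode into windows of $(2k)^j$ slots, choose one uniformly, and cut it into $2k$ equal segments. Play an independent draw from $\mu$ in each segment. Use the first draw before the window and the last draw after it.

A fair coin names one half of the window the *sample* and the other the *baseline*. Let $\hat q(e)$ and $\hat y(e)$ be the averages of $\mathbf 1\{e\text{ visited}\}$ and $l_t(e)\mathbf 1\{e\text{ visited}\}$ over the sample half. Define $\hat q'$ and $\hat y'$ in the same way on the baseline half. With $0/0=0$, output

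$$Y=\hat y+b\,(x-\hat q),\qquad b=\hat y'/\hat q'.\tag{7}$$

At a random scale, nearby averages of a bounded sequence are close. Thus $b$ predicts the losses in the sample half and removes most of the variance caused by the random policies.

**Lemma 3.** *If $m\ge J$, the burst probe is a $(2k,\,1/(kJ))$-probe.*

Lemmas 1–3 are proved in Appendix C.

> **Algorithm 2.** Choose the probe with the smaller $Kv$, and use its $n$. Set
> $$m=\left\lceil\frac1n\Big(\frac{\beta^2K^2T}{vHSA}\Big)^{1/3}\right\rceil,\quad\tau=mn,\quad\eta=\sqrt{\frac\tau{vT}},\quad\rho=m^{-1/2}.$$
> In super-episode $u$:
>
> *Step 1:* With probability $\rho$, play a detour. Otherwise run the probe and obtain $Y_u$.
>
> *Step 2:* Set $g_u=0$ after a detour, and $g_u=(Y_u-5H\delta_u)/w_u$ after a probe.
>
> *Step 3:* Update by (4).

**Theorem 3.** *Under (3), with an unknown transition function, Algorithm 2 satisfies*

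$$R(T)\le C\,(\beta HSA)^{1/3}\,T^{2/3}\,\min\left\{\frac{\ln(SA)}{\ln T},\frac{H^3}{\ln^2T}\right\}^{1/3}.$$

The proof is in Appendix D. The first entry of the minimum improves Theorem 2 at no extra cost in $H$. By Theorem 1, the factor $H^3$ in the second entry cannot be replaced by $o(H)$.

**Corollary 1.** *For fixed $H,S,A,\beta$, the minimax regret is of order $(T/\ln T)^{2/3}$ as $T\to\infty$, whether the transition function is known or unknown.*

*Proof.* The upper bound is Theorem 3. For the lower bound, place a bandit at $s_0$, scale its losses by $\min\{1,\beta\}$, and apply the theorem of [2] quoted in Section 1. ∎

## 7 Conclusion and Future Work

We closed the horizon gap for unknown transitions, found the exact dependency on $T$, and showed that the two optimal dependencies cannot simply be multiplied.

We have not determined the exact joint dependency on $H$ and $\ln T$. For the sizes in Theorem 1 with $S\ge H^2A$, the coefficient of $(\beta SA)^{1/3}(T/\ln T)^{2/3}$ eventually lies between $cH^{2/3}$ and $CH^{4/3}$. It would also be useful to weaken the conditions on $T$ in Theorems 1 and 3, and to obtain high-probability bounds.

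## Appendix A: Proof of Theorem 1

Notation in this appendix is local. Set

$$r=\lfloor H/4\rfloor,\quad W=\lfloor S/(2H)\rfloor,\quad d=\min\{W,r(A-1)\},\quad M=Wd,$$

$$\ell=1+\lceil\log_2T\rceil,\qquad\Delta=\big(\beta r^2M/(\ell^2T)\big)^{1/3}.$$

The hypotheses give $M\ge4$, $W\le A^r$, $r^2W^2\le\sqrt\ell$ and $r^2M\ge c\min\{S^2,H^2SA\}$. By (3), both $\Delta rW^2$ and $\beta/(\Delta T)$ are below any prescribed absolute constant. Let $R$ be the worst-case regret of a given algorithm on the MDP below. It suffices to prove $R\ge c\Delta T$.

**Step-1 (Constructing the transitions):** We build a layered graph in four stages of $r$ steps each.

1. A tree of out-degree at most $A$ leads from $s_0$ to $W$ states.
2. These states start $W$ disjoint chains, the *entry lanes*.
3. The entry lanes continue alongside $d$ further chains, the *exit lanes*. At step $\lceil j/(A-1)\rceil$ of this stage, each entry lane has one *crossing edge* to exit lane $j$. An entry lane stops after its last crossing.
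4. The exit lanes continue and merge at the last step of the stage.

A single chain fills any remaining layers. All out-degrees are at most $A$, and at most $2WH\le S$ states are used. Spare states are unreachable. Spare actions duplicate an existing edge and its loss. The paths from $s_0$ to $s_H$ are exactly the $M$ *routes* $(i,j)\in[W]\times[d]$.

**Step-2 (Constructing the losses):** Decompose $\mathbb R^7$ orthogonally into three lines, with unit vectors $z_0,z_1,z_2$, and two planes $\Pi_1,\Pi_2$. Take unit vectors $\psi_1,\dots,\psi_W\in\Pi_1$ and $\chi_1,\dots,\chi_W\in\Pi_2$ whose directions are equally spaced on a half-open half circle. Within each family, the sine of the angle between distinct vectors is at least $2/W$. Define

$$\mathbf a_i=z_1+\psi_i/r,\qquad\mathbf b_j=z_2+\chi_j/r,\qquad\mathbf c_{ij}=-\psi_i-\chi_j.$$

Label the stage-2 edges of entry lane $i$ by $\mathbf a_i$, the stage-4 edges of exit lane $j$ by $\mathbf b_j$, and the crossing edges by $\mathbf c_{ij}$. All other labels are zero. On every route, the labels sum to $r(z_1+z_2)$.

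Take a complete binary tree with $\ell$ levels, and identify its first $T$ leaves with the episodes. Write $\bar v$ for the parent of a node $v$. The root has an artificial parent carrying the vector $z_0$. Going down the tree, draw unit vectors $X_v\in\mathbb R^7$ with conditional density proportional to $\exp(\kappa\langle X_v,X_{\bar v}\rangle)$, where $\kappa=30\ell$. With respect to the product of uniform measures, the joint density is proportional to $e^{-\mathcal H(X)}$, where

$$\mathcal H(X)=-\kappa\sum_v\langle X_v,X_{\bar v}\rangle.$$

The variables $\zeta_v=1-\langle X_v,X_{\bar v}\rangle=\frac12\|X_v-X_{\bar v}\|^2$ are i.i.d., with density proportional to $\zeta^2(2-\zeta)^2e^{-\kappa\zeta}$ on $[0,2]$. The ratio of this density to the Gamma density of shape 3 and rate $\kappa$ is nonincreasing, so $\zeta_v$ is stochastically smaller than that Gamma variable. Therefore

$$\mathbb Ee^{\kappa\zeta_v/2}\le8,\qquad\mathbb E\langle z_0,X_t\rangle=(1-\mathbb E\zeta_v)^\ell\ge1-3\ell/\kappa=0.9.\tag{8}$$

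In the *null instance*, an edge has loss $\frac12+\frac14\langle\text{label},X_t\rangle\in[0,1]$ in episode $t$. All routes then have equal loss in every episode. If $N$ is the number of route changes, it follows that $\beta\,\mathbb E_0N\le R$.

For $\xi\perp z_0$, let $B_\xi=z_0\xi^\top-\xi z_0^\top$. The rotation $\exp(\pm\Delta B_\xi)$ fixes every vector orthogonal to $z_0$ and $\xi$. In operator norm, it equals $I\pm\Delta B_\xi+O(\Delta^2\|\xi\|^2)$.

Fix a target route $y=(i,j)$, and put $\xi_y=\chi_j-z_2/r$. Then

$$\xi_y\perp z_0,\mathbf a_i,\mathbf b_j,\qquad\langle\xi_y,\mathbf c_{ij}\rangle=-1.\tag{9}$$

The *alternative* $(y,\pm)$ changes only the label $\mathbf c_{ij}$, replacing it by

$$\mathbf c^\pm=\exp(\pm\Delta B_{\xi_y})\mathbf c_{ij}=\mathbf c_{ij}\mp\Delta z_0+O(\Delta^2).\tag{10}$$

**Step-3 (Hiding the target by rotations):** Call an orthogonal matrix *valid* for a route if it maps the null labels of that route to its labels under $(y,\pm)$. If $F$ is valid, the alternative shows the same losses on that route at $FX_t$ as the null instance shows at $X_t$. The identity is valid for all routes other than $y$, and $\exp(\pm\Delta B_{\xi_y})$ is valid for $y$.

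We claim that for each route $y'=(i',j')\ne y$ there are matrices $F^\pm_{y'}$ valid for $y'$ and $\tilde F^\pm_{y'}$ valid for $y$ such that

$$F^\pm_{y'}=I\pm\Delta B_\xi+O(\Delta^2W^2),\qquad\tilde F^\pm_{y'}=I\pm\Delta B_{\tilde\xi}+O(\Delta^2W^2),\tag{11}$$

where $\|\xi\|\le W$ and $\|\xi-\tilde\xi\|=1/r$.

If $j'\ne j$, choose $\xi\in\Pi_2$ with $\langle\xi,\chi_j\rangle=1$ and $\langle\xi,\chi_{j'}\rangle=0$, and set $\tilde\xi=\xi-z_2/r$. Otherwise $i'\ne i$, and we do the same with $\Pi_1,\psi_i,\psi_{i'},z_1$. In both cases $\xi$ is orthogonal to all labels of $y'$. Thus $F^\pm_{y'}=\exp(\pm\Delta B_\xi)$ is valid for $y'$.

The vector $\tilde\xi$ satisfies the relations (9). Hence $\exp(\pm\Delta B_{\tilde\xi})$ fixes $\mathbf a_i$ and $\mathbf b_j$, and maps $\mathbf c_{ij}$ to within $O(\Delta^2W^2)$ of $\mathbf c^\pm$. This image and $\mathbf c^\pm$ have the same projection onto $\operatorname{span}(\mathbf a_i,\mathbf b_j)$. Their orthogonal components have equal length, which is at least $1/\|\xi_y\|\ge1/\sqrt2$ by (9). A further rotation by an angle $O(\Delta^2W^2)$, fixing $\mathbf a_i$ and $\mathbf b_j$, therefore maps one to the other. The composition is $\tilde F^\pm_{y'}$, which proves the claim.

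Now fix a sequence $\mathbf y$ of $T$ routes, and extend it to all leaves by repeating its last route. Call a node *pure* if all leaves below it use one route, and *mixed* otherwise. The *ends* of a node are the routes of its first and last leaves. We assign matrices $F_v^\pm$ as follows.

- The artificial parent receives $I$.
- The root and each mixed node receive $I$ if $y$ is not an end, $\exp(\pm\Delta B_{\xi_y})$ if both ends are $y$, and $F^\pm_{y'}$ if the ends are $y$ and $y'\ne y$.
- A pure node with route $y$, whose parent has ends $y$ and $y'\ne y$, receives $\tilde F^\pm_{y'}$. We call such a node *light*.
- Every other node inherits the matrix of its parent.

The route of a pure child is an end of its parent. Hence every leaf receives a matrix that is valid for its route.

**Step-4 (Bounding the information):** First fix the learner's internal randomness. Let $\mathbb P_0$ and $\mathbb P_{y,\pm}$ be the laws of its route sequence. For a fixed $\mathbf y$, the map $\Phi^\pm_{\mathbf y}:(X_v)\mapsto(F_v^\pm X_v)$ preserves the product of uniform measures.

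Suppose that the learner plays $\mathbf y$ on $X$ in the null instance. By validity and induction on $t$, it also plays $\mathbf y$ on $\Phi^\pm_{\mathbf y}X$ in the alternative. A change of variables gives

$$\mathbb P_{y,\pm}(\mathbf y)\ge\mathbb P_0(\mathbf y)\;\mathbb E_0\big[e^{\mathcal H(X)-\mathcal H(\Phi^\pm_{\mathbf y}X)}\,\big|\,\mathbf y\big].$$

By Jensen's inequality, $\mathrm{KL}(\mathbb P_0\|\mathbb P_{y,\pm})\le\mathbb E_0[\mathcal H(\Phi^\pm_{\mathbf y}X)-\mathcal H(X)]$. Both divergences are nonnegative, so we may add the two bounds. With $O_v^\pm=(F_v^\pm)^\top F_{\bar v}^\pm$, we obtain

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{y,+})\le\kappa\,\mathbb E_0\sum_v\big\langle X_v,(2I-O_v^+-O_v^-)X_{\bar v}\big\rangle.\tag{12}$$

The terms linear in $\Delta$ cancel, so $\|2I-O_v^+-O_v^-\|\le C\Delta^2W^2$. We now add the inner sum in (12) over all targets $y$.

*Step-4-i (Nodes that are not light):* Such a node contributes only if it is the root, or a mixed node whose ends differ from those of its parent. In the second case, the parent has a route change at its midpoint or has two mixed children.

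Exactly $N$ nodes have a change at their midpoint. Every minimal mixed node is among them, so at most $N$ nodes have two mixed children. Thus at most $4N+1$ nodes contribute. Each does so for at most four targets, namely its own ends and those of its parent. Their total is at most $C\Delta^2W^2(N+1)$.

*Step-4-ii (Light nodes):* Here (11) gives $\|I-O_v^\pm\|\le2\Delta/r$. An orthogonal matrix $O$ satisfies $\langle z,(I-O)z\rangle=\frac12\|(I-O)z\|^2$. Writing $X_v=X_{\bar v}+(X_v-X_{\bar v})$, we bound the summand by

$$C\Delta^2\big(r^{-2}+W^2\|X_v-X_{\bar v}\|\big).$$

A node is light for at most one target, and its parent is mixed. Let $\mathcal V_t$ be the set of children of ancestors of leaf $t$, so that $|\mathcal V_t|\le2\ell$. The $N$ sets $\mathcal V_t$ at which the route changes cover all light nodes. By (8),

$$\Pr\Big[\sum_{v\in\mathcal V_t}\zeta_v>1\Big]\le8^{2\ell}e^{-15\ell}\le T^{-10}.$$

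Outside an event of probability $T^{-9}$, Cauchy–Schwarz gives $\sum_{v\in\mathcal V_t}\|X_v-X_{\bar v}\|\le2\sqrt\ell$ for every $t\le T$. On that event we use the trivial bounds $4\ell$ and $N\le T$. The expected total of the light nodes is therefore at most $C\Delta^2(\mathbb E_0N+1)(\ell/r^2+W^2\sqrt\ell)$.

We combine the two cases, use $W^2\sqrt\ell\le\ell/r^2$, and average over the internal randomness by convexity of KL. This yields

$$\frac1M\sum_y\mathrm{KL}(\mathbb P_0\|\mathbb P_{y,+})\le\frac{C\Delta^2\ell^2}{r^2M}(\mathbb E_0N+1)\le C\,\frac{R+\beta}{\Delta T}.\tag{13}$$

**Step-5 (Final step):** Suppose that $R\le c\Delta T$ for a sufficiently small $c<1/12$. Then (13) is at most $1/8$. By Pinsker's inequality, there is a target $y$ that is played under $(y,+)$ in an expected fraction at most $1/M+1/4\le1/2$ of the episodes.

By (10), every other route loses $\frac\Delta4(\langle z_0,X_t\rangle+O(\Delta))$ more than $y$ in episode $t$. If $y_t$ is the route played, then

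$$\mathbf 1\{y_t\ne y\}\langle z_0,X_t\rangle\ge\mathbf 1\{y_t\ne y\}-(1-\langle z_0,X_t\rangle).$$

Together with (8), this gives $R\ge\frac{\Delta T}4(0.5-0.1-O(\Delta))\ge\Delta T/12$, a contradiction. ∎

## Appendix B: Proof of Theorem 2

We first prove two lemmas that apply to both algorithms. Let $\Gamma_u=\{P\in\mathcal P_u\}$ and $\Gamma=\bigcap_{u\le U+1}\Gamma_u$. Let $\mathbb E_u$ denote expectation given the history before super-episode $u$.

**Lemma 4.** *We have $\Pr(\Gamma^c)\le T^{-3}$. On $\Gamma_u$,*

$$|q^{\mu_u,P'}(s)-q_u(s)|\le2\langle q_u,\epsilon_u\rangle\quad\text{for all }s\text{ and all }P'\in\mathcal P_u,$$

$$\|x_u-q_u\|_1\le\delta_u\le10H^2\langle q_u,\epsilon_u\rangle+T^{-1/2}.$$

*Moreover, $\tau\,\mathbb E\sum_{u\le U}\langle q_u,\epsilon_u\rangle\le4SA\tau+4\sqrt{\iota HSAT}$.*

*Proof.* The empirical distribution of $N$ independent samples on at most $S$ points has $\ell_1$ error above $\epsilon$ with probability at most $2^Se^{-N\epsilon^2/2}$ [22]. A union bound over $e$ and $N\le T$ proves the first claim.

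Let $P',P''\in\mathcal P_u$. By induction on the layer, the state distributions of $\mu_u$ under $P'$ and $P''$ differ in $\ell_1$ by at most

$$\sum_eq^{\mu_u,P'}(e)\|P'(\cdot|e)-P''(\cdot|e)\|_1\le2\langle q^{\mu_u,P'},\epsilon_u\rangle.$$

This proves the bound for single states. It also gives $\|x_u-q_u\|_1\le2H\min\{\langle x_u,\epsilon_u\rangle,\langle q_u,\epsilon_u\rangle\}$. Since $\epsilon_u\le2$, we get $\langle x_u,\epsilon_u\rangle\le(1+4H)\langle q_u,\epsilon_u\rangle$. Both bounds on $\delta_u$ follow.

Let $n_u(e)$ count the visits to $e$ in super-episode $u$. Both algorithms satisfy $\mathbb E_un_u(e)\ge\tau q_u(e)/2$, since $\rho\le1/2$. The $j$-th visit to $e$ occurs when $N_u(e)\ge j-\tau$. Therefore

$$\sum_un_u(e)\epsilon_u(e)\le2\tau+2\sqrt{\iota N_{U+1}(e)}.$$

Sum over $e$, and apply Cauchy–Schwarz with $\sum_eN_{U+1}(e)\le HT$. ∎

**Lemma 5.** *Let $\nu_u$ be any vectors such that $\tilde g_u=g_u-\nu_u$ satisfies $\eta\sqrt{x_u}\,\tilde g_u\ge-1/2$. On $\Gamma$,*

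$$\sum_u\langle x_u-q^*,\tilde g_u\rangle\le\frac{2\sqrt{HSA}}\eta+2\eta\sum_{u,e}x_u(e)^{3/2}\tilde g_u(e)^2+\sum_u\langle q^*-x_{u+1},\nu_u\rangle.$$

*Proof.* On $\Gamma$, the vector $q^*$ belongs to every $\mathcal Q_u$. The optimality condition for (4) gives

$$\eta\langle x_{u+1}-q^*,g_u\rangle\le D_\Psi(q^*,x_u)-D_\Psi(q^*,x_{u+1})-D_\Psi(x_{u+1},x_u).$$

For scalars $x>0$ and $z$ with $z\sqrt x\ge-1/2$, maximizing a quadratic in $\sqrt y$ gives

$$\max_{y\ge0}\Big\{z(x-y)-\frac{(\sqrt y-\sqrt x)^2}{\sqrt x}\Big\}=\frac{x^{3/2}z^2}{1+z\sqrt x}\le2x^{3/2}z^2.$$

Apply this with $z=\eta\tilde g_u(e)$ to bound $\eta\langle x_u-x_{u+1},\tilde g_u\rangle-D_\Psi(x_{u+1},x_u)$. Add the two inequalities and telescope. Finally, $D_\Psi(q^*,x_1)\le\Psi(q^*)-\Psi(x_1)\le2\sqrt{HSA}$. ∎

We now prove the theorem.

**Step-1 (Bounding the switching costs):** These are at most $\beta T/\tau$.

**Step-2 (Bounding the loss regret):** Let $\bar f_u$ be the average loss of super-episode $u$, and let $\bar q_u$ be the denominator of $g_u$. We always have $\bar q_u\ge x_u$, and on $\Gamma_u$ we also have $\bar q_u\ge q_u$. On that event, $\mathbb E_ug_u=q_u\bar f_u/\bar q_u\le\bar f_u$. Lemma 4 then gives

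$$\langle q_u-q^*,\bar f_u\rangle-\mathbb E_u\langle x_u-q^*,g_u\rangle\le\sum_e(\bar q_u(e)-x_u(e))\le4S\langle q_u,\epsilon_u\rangle.$$

Since $\mathbb E_u\hat y(e)^2\le q_u(e)$, we also have $\mathbb E_u\sum_ex_u(e)^{3/2}g_u(e)^2\le\sqrt{HSA}$ on $\Gamma_u$.

Both $\langle q_u-q^*,\bar f_u\rangle$ and $\langle x_u-q^*,g_u\rangle$ are always at most $H$. Hence the event $\Gamma^c$ adds at most $2H$ to the regret.

**Step-3 (Final step):** Apply Lemma 5 with $\nu_u=0$, and then Lemma 4. We obtain

$$R(T)\le4\sqrt{HSA\tau T}+\frac{\beta T}\tau+16S\big(SA\tau+\sqrt{\iota HSAT}\big)+H\tau+2H.$$

Substituting $\tau$ and using $\iota\le CS\ln(SAT)$ completes the proof. ∎

## Appendix C: Proofs of Lemmas 1–3

### C.1 Proof of Lemma 1

Let $L_t=\langle q^\pi,l_t\rangle$. Given $\pi$ and $t$, the detour is taken with probability $L_t/H$. Relative to playing $\pi$ throughout, the expected loss changes by

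$$\frac1{\tau H}\sum_{\substack{t<t'\\\text{in one slot}}}\mathbb E\big[L_t(\mathbb EL_{t'}-L_{t'})\big]=-\frac1{2\tau H}\Big(m^2nG-\sum_t\operatorname{Var}L_t\Big)\le H-\frac{mG}{2H}.$$

The equality expands the variance of $\sum_tL_t$ within each slot. ∎

Both probes rely on the following link between advantages and $G$.

**Lemma 6.** *Let $f\in[0,1]^{\mathcal E}$ and $\sigma^2=\operatorname{Var}_{\pi\sim\mu}\langle q^\pi,f\rangle$. For all $e$ and $s$,*

$$q(e)|\alpha_f(e)|\le\sigma,\qquad\mathbb E_{\pi\sim\mu}\big[q^\pi(s)|V_f^\pi(s)-V_f^\mu(s)|\big]\le SA\,\sigma.$$

*Proof.* Conditioning on $\pi(s)=a$ changes $\mu$ only at $s$. By (2), it changes the expected value of $\langle q^\pi,f\rangle$ by $q(s)\alpha_f(s,a)$. Hence $q(e)\alpha_f(e)$ is the covariance of $\langle q^\pi,f\rangle$ and $\mathbf 1\{\pi(s)=a\}$. Cauchy–Schwarz gives the first bound.

The identity (2), started at $s$, reads $V_f^\pi(s)-V_f^\mu(s)=\sum_eq^\pi(e|s)\alpha_f(e)$. Multiply by $q^\pi(s)$ and use $q^\pi(s)q^\pi(e|s)\le q^\pi(e)$. Taking expectations and applying the first bound gives the second. ∎

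### C.2 Proof of Lemma 2

The schedule has at most three switches, both policies have the law $\pi\sim\mu$, and $\|Y\|_\infty\le H^2$. We take $\nu=0$.

Fix $e=(s,a)$, and let $I$ be the indicator in (6). When $s\in\mathcal S_h$, put $\omega=q^{\pi^+}(s)=q^{\pi^-}(s)$. This number depends only on the actions in earlier layers, so $\mathbb E[I\omega]=q(e)/H$. Write $V_i^\pi=V^\pi_{f_i}(s)$.

Given $(h,\theta,\pi^+,\pi^-)$ with $s\in\mathcal S_h$, the variables $\Xi_{\theta\pm j}(s)$ are independent. They have means $\omega V^{\pi^\pm}_{\theta\pm j}$ and variances at most $\omega H^2$.

**Step-1 (Computing the mean):** Given $h$, the earlier layers, the actions $\pi^+(s)$ and $\pi^-(s)$, and the later layers are independent. Each slot $\theta\pm j$ is uniform. Therefore

$$\mathbb EY(e)=q(s)\mu(a|s)\big(Q^\mu_{\bar f}(s,a)-V^\mu_{\bar f}(s)\big)=q(e)\alpha_{\bar f}(e).$$

**Step-2 (Bounding the second moment):** For $i=\theta\pm j$, write

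$$\Xi_i(s)=\big(\Xi_i(s)-\omega V_i^{\pi^\pm}\big)+\omega V_i^\mu+\omega\big(V_i^{\pi^\pm}-V_i^\mu\big).$$

Split $Y(e)=Y_0+Y_1+Y_2$ accordingly. Conditional independence gives $\mathbb EY_0^2\le4H^3q(e)/\lambda^2$.

The filter in (6) has Fourier multipliers of modulus $2|\sum_{j\le p}\sin(j\phi)/j|$, which is at most 10. Indeed, by symmetry take the frequency $\phi>0$ in the first half period. The terms with $j\le1/\phi$ total at most 1, and Abel summation bounds the rest by $\phi/\sin(\phi/2)<4$. Parseval's identity on $\mathbb Z_n$ now gives

$$\mathbb E_\theta\Big(\sum_{j=1}^p\frac{V^\mu_{\theta+j}-V^\mu_{\theta-j}}j\Big)^2\le100H^2.$$

Since $\theta$ is independent of $(I,\omega)$, we get $\mathbb EY_1^2\le100H^3q(e)/\lambda^2$.

Finally, $|Y_2|\le2H^2I\omega$, so $\mathbb EY_2^2\le4H^3q(e)$. Averaging Lemma 6 over the uniform slots gives $\mathbb E|Y_2|\le2SA\sqrt G$. Hence also $\mathbb EY_2^2\le4H^2SA\sqrt G$. The geometric mean of these two bounds is at most $\Lambda\sqrt{q(e)}\,G^{1/4}$.

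Divide by $\sqrt{w(e)}\ge\sqrt{q(e)}$ and sum over $e$. Since $\lambda\ge c\ln T$, this proves (5) with $v=H^3/\ln^2T$. ∎

### C.3 Proof of Lemma 3

The schedule has at most $2k$ switches, and every policy is drawn from $\mu$. Since $b\in[0,1]^{\mathcal E}$, we have $\|Y\|_\infty\le2$.

Let $\mathcal W$ record the scale, the window and the coin. Let $\varphi_1,\dots,\varphi_k$ be the average loss vectors of the sample segments, and let $\varphi$ be their mean. Let $\varphi'$ be the average loss vector of the baseline half. We take $\nu=\varphi-\alpha_\varphi$. Fix a coordinate $e$ and suppress it.

**Step-1 (Conditional moments):** Given $\mathcal W$ and a constant $z\in[0,1]$, the variable $\hat y-z\hat q$ is an average of $k$ independent segment averages. Given its policy $\pi$, the $i$-th of these has mean $q^\pi(\varphi_i-z)$ and variance at most $q^\pi/m$. Since $\mathbb E(q^\pi)^2\le q$,

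$$\mathbb E[\hat y-z\hat q\,|\,\mathcal W]=q(\varphi-z),\qquad\operatorname{Var}(\hat y-z\hat q\,|\,\mathcal W)\le\frac qk\Big(\frac1k\sum_i(\varphi_i-z)^2+\frac1m\Big).\tag{14}$$

**Step-2 (Bounding the error of the baseline):** The same calculation on the baseline half gives $\mathbb E(\hat y'-\varphi'\hat q')^2\le2q/k$. We also have $\mathbb E(\hat q'-q)^2\le q/k$. Since $|b-\varphi'|\le1$,

$$q|b-\varphi'|\le|\hat y'-\varphi'\hat q'|+|\hat q'-q|.$$

It follows that

$$q\,\mathbb E(b-\varphi')^2\le\min\{q,6/k\}\le3\sqrt{q/k}.\tag{15}$$

Next, consider the average losses of the nested windows containing a uniform slot, from the whole super-episode down to that slot. They form a martingale in $[0,1]$ with $J$ steps. Its expected squared increments sum to at most $1/4$.

At a uniform scale, the average of a uniform segment is therefore within mean square distance $1/(4J)$ of the window average. Because of the coin, this applies to a uniform sample segment. By Jensen's inequality, it also applies to $\varphi'$. Thus

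$$\mathbb E\,\frac1k\sum_i(\varphi_i-\varphi')^2\le\frac1J.\tag{16}$$

**Step-3 (Final step):** Given $\mathcal W$, the two halves are independent, so (14) applies with $z=b$. Using (15), (16) and $m\ge J$, we obtain

$$\mathbb E[Z\,|\,\mathcal W,b]=q\alpha_\varphi+b(x-q),\qquad\mathbb E\operatorname{Var}(Z\,|\,\mathcal W,b)\le\frac1k\Big(\frac{3q}J+6\sqrt{\frac qk}\Big).$$

Every slot has expected weight $1/n$ in $\varphi$, and $\alpha_f$ is linear in $f$. This proves the first part of (5). With Lemma 6, it also gives $\mathbb E\,q|\alpha_\varphi|\le\sqrt G$, and hence $\mathbb E(q\alpha_\varphi)^2\le qH\sqrt G$. Since $w\ge\max\{q,\delta\}$,

$$\sum_e\frac{\mathbb EZ(e)^2}{\sqrt{w(e)}}\le\frac1k\Big(\frac{3\sqrt{HSA}}J+\frac{6SA}{\sqrt k}\Big)+2SA\big(H\sqrt G+\delta^{3/2}\big).$$

Finally, $SA/\sqrt k\le\sqrt{SA}/J$, $G\le H^2$ and $\delta\le5H^2$. This proves (5) with $v=1/(kJ)$. ∎

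## Appendix D: Proof of Theorem 3

For both probes, $K$, $v$ and $1/v$ are at most $\Lambda$, and $n\le T^{1/6}$. Under (3), $\tau$ is therefore within a factor 2 of $(\beta^2K^2T/(vHSA))^{1/3}$. Moreover,

$$m\ge T^{1/6}/\Lambda,\quad\tau\le\Lambda T^{1/3},\quad U\le\Lambda T^{2/3},\quad\eta\le\Lambda T^{-1/3}.\tag{17}$$

In particular, $m\ge J$, $\rho\le1/2$ and $\eta\tau\le\Lambda$. Lemma 4 gives $\tau\,\mathbb E\sum_{u\le U+1}\delta_u\le\Lambda\sqrt T$.

**Step-1 (Bounding the switching costs):** A detour uses at most $3\le K$ switches. Hence the switching costs are at most $\beta KT/\tau$.

**Step-2 (Bounding the loss regret of the policies $\mu_u$):** If super-episode $u$ is a probe and $\Gamma_u$ holds, let $\nu_u$ and $Z_u$ be as in (5). Otherwise let $\nu_u=0$. Put $\tilde g_u=g_u-\nu_u$.

We always have $|\tilde g_u|\le\Lambda/w_u$ and $w_u\ge T^{-1/2}$. Thus $\eta\sqrt{x_u}|\tilde g_u|\le\Lambda\eta T^{1/4}\le1/2$, as Lemma 5 requires.

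*Step-2-i (Bounding the bias):* On $\Gamma_u$, we have $0\le w_u-q_u\le2\delta_u$. In a probe,

$$\tilde g_u=\frac{Z_u-(w_u-q_u)\nu_u-5H\delta_u}{w_u}.\tag{18}$$

Write $\alpha_u=\alpha_{\bar f_u}$. Subtracting $\alpha_u$ from (18) leaves the numerator

$$(Z_u-q_u\alpha_u)-(w_u-q_u)(\nu_u+\alpha_u)-5H\delta_u.$$

By (5), the first two terms together have an expectation of absolute value at most $\delta_u+4H\delta_u\le5H\delta_u$. Therefore

$$-10H\delta_u/w_u\le\mathbb E_u[\tilde g_u\,|\,\text{probe}]-\alpha_u\le0.$$

Since $x_u$ induces the policy $\mu_u$, we have $\langle x_u,\alpha_u\rangle=0$. By (2), it follows that $\langle q_u-q^*,\bar f_u\rangle=\langle x_u-q^*,\alpha_u\rangle$. In a detour, $\tilde g_u=0$. Hence, on $\Gamma_u$,

$$(1-\rho)\langle q_u-q^*,\bar f_u\rangle\le\mathbb E_u\langle x_u-q^*,\tilde g_u\rangle+10HSA\,\delta_u.\tag{19}$$

*Step-2-ii (Bounding the second moment):* By (18), $x_u^{3/2}\tilde g_u^2\le(2Z_u^2+98H^2\delta_u^2)/\sqrt{w_u}$. Hence (5) gives, on $\Gamma_u$,

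$$\mathbb E_u\sum_ex_u(e)^{3/2}\tilde g_u(e)^2\le Cv\sqrt{HSA}+\Lambda(G_u^{1/4}+\delta_u).\tag{20}$$

*Step-2-iii (Bounding the neutral part):* Both $q^*$ and $q_{u+1}$ are occupancy measures under $P$. On $\Gamma$, neutrality and Lemma 4 give

$$\langle q^*-x_{u+1},\nu_u\rangle=\langle q_{u+1}-x_{u+1},\nu_u\rangle\le H\delta_{u+1}.\tag{21}$$

Now multiply (19) by $\tau\mathbf 1_{\Gamma_u}$, sum over $u$, and take expectations. The inner products are bounded in absolute value by $\Lambda\sqrt T$. Replacing $\mathbf 1_{\Gamma_u}$ by $1$ on the left and by $\mathbf 1_\Gamma$ on the right therefore costs at most $\Lambda T^{3/2}\Pr(\Gamma^c)\le1$.

Apply Lemma 5 and (21). In the nonnegative quadratic terms, use $\mathbf 1_\Gamma\le\mathbf 1_{\Gamma_u}$ and then (20). Dividing by $1-\rho\geq1/2$ gives

$$\tau\,\mathbb E\sum_u\langle q_u-q^*,\bar f_u\rangle\le C\sqrt{HSA}\Big(\frac\tau\eta+\eta vT\Big)+\Lambda\,\mathbb E\sum_uG_u^{1/4}+\Lambda\sqrt T.\tag{22}$$

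**Step-3 (Adding the gain from detours):** A probe has expected loss $\tau\langle q_u,\bar f_u\rangle$. By Lemma 1, the conditional expected loss of super-episode $u$ is at most

$$\tau\langle q_u,\bar f_u\rangle+\frac H{\sqrt m}-\frac{\sqrt m\,G_u}{2H}.$$

For $a,b>0$ and $G\ge0$, we have $aG^{1/4}-bG\le a^{4/3}b^{-1/3}$. The last two terms above and the $G_u$ term of (22) therefore total at most $\Lambda m^{-1/6}$ per super-episode. By (17), their sum over $u$ is at most $\Lambda T^{2/3-1/36}$.

**Step-4 (Final step):** Adding the switching costs and the remaining episodes, we obtain

$$R(T)\le C\sqrt{vHSA\,\tau T}+\frac{\beta KT}\tau+\Lambda T^{2/3-1/36}\le C(\beta KvHSA)^{1/3}T^{2/3}.$$

The last inequality uses the choice of $\tau$, and uses (3) to absorb the lower-order term.

The pair probe has $Kv=3H^3/\ln^2T$. The burst probe has $Kv=2/J\le C\ln(SA\ln T)/\ln T$. If $\ln T\le H^3$, then $\ln(SA\ln T)\le4\ln(SA)$, so both entries of the minimum in Theorem 3 are attained up to a constant. If $\ln T>H^3$, the second entry is the smaller one, and the pair probe attains it. ∎
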